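# Random-Access Lossless Compression with Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) $p$ can compress a sample $\mathbf x$ to about $-\log p(\mathbf x)$ bits, but with a streaming code, recovering one variable can require decoding the entire file. We show that random access costs very few extra bits. For every smooth and decomposable PC over $D$ categorical variables, every sample of raw size $B$ bits has a codeword of at most $-\log p(\mathbf x)+\log B+5$ bits. Given the codeword's length and polynomial-size tables that do not depend on the sample, any variable can be read in worst-case time $O(\log D\log|p|)$. This follows from a general theorem: up to logarithmic losses, a distribution can be decoded locally at its likelihood exactly when it is dominated by one that can be sampled locally. The encoder in these results is an exhaustive search. When no input unit of the PC gives a value probability above $1-\gamma$, we also obtain a polynomial-time encoder. It spends $O(\log D\log|p|)$ extra bits, and each variable is read in polynomial time with $O(\gamma^{-1}\log^3D\log^2|p|)$ expected probes to the file. Neither PC result requires determinism, structured decomposability, bounded width or mixing.

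## 1 Introduction

Liu, Mandt and Van den Broeck (2022) introduced PCs as models for lossless compression. For smooth, structured-decomposable and balanced PCs, they compute the conditional probabilities needed by a streaming code in time $O(|p|\log D)$. Severo et al. (2025) carried PC-based compression to high-resolution images. The question behind this line of work is which properties of a model allow its likelihood to be turned into an efficiently decodable file.

For a large sample, a user often wants only a pixel, a patch or a record. The PC can answer probabilistic queries about any of these, but the compressed file must still be read from the beginning. Succinct data structures remove this restriction for independent symbols (Pătraşcu, 2008) and for random walks (Viola, Weinstein and Yu, 2020). The latter paper also poses the problem for general correlated distributions. Those constructions rely on each sample having a unique parse, which fails for hidden Markov models (HMMs) and for the hidden Chow–Liu trees used by Liu et al.

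We make three contributions.

*Random access for all smooth and decomposable PCs.* We give a code with logarithmic overhead on every sample and worst-case read time $O(\log D\log|p|)$ (Thm. 1). Its reader never evaluates the circuit, and its encoder is an exhaustive search. To our knowledge, this is the first code for PCs or HMMs of unrestricted width with both polylogarithmic overhead and polylogarithmic access.

*A characterization of models that permit random access.* Viola (2012) observed that a succinct data structure yields a local sampler. We prove a converse that loses a logarithmic factor in the number of bits read (Thm. 2). It applies to arbitrary distributions when encoding time is unrestricted.

*Bits-back coding with random access.* When input probabilities are bounded away from one, we give a polynomial-time encoder with polylogarithmic overhead and polylogarithmically many expected probes per variable (Thm. 3).

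**Notation.** There are $D\ge2$ variables, each with a finite alphabet of at least two values. Their raw size is $B=\sum_i\lceil\log|\mathrm{val}(X_i)|\rceil$. Logarithms are binary, and $[J]=\{0,\dots,J-1\}$. We consider only samples of positive probability. Model parameters are rational, and polynomial time includes their bit length.

## 2 Sampling Matters for Random Access

A code maps $\mathbf x$ to a string $c(\mathbf x)$ of at most $B$ bits. Its *overhead* is $|c(\mathbf x)|+\log p(\mathbf x)$. A *reader* receives an index $i$ and the length of the string, and must return $x_i$ without error. The length can instead be stored in $\lceil\log(B+1)\rceil$ further bits.

The reader may use tables that depend on the model but not on $\mathbf x$. A *probe* fetches one word of the codeword. A word is long enough to hold one variable or $\log B$ bits. For a PC, words have $\Theta(\log|p|)$ bits and time is measured on a word RAM.

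The obvious approach for an HMM is to cut it into blocks of length $\ell$ and store a hidden state and a pointer for each block. This costs about $(D/\ell)\log|p|$ extra bits, so short reads force almost linear overhead. Bits-back coding can recover the cost of the hidden states, but it makes the blocks depend on one another again.

We start from sampling instead.

**Definition 1 (Local sampler).** A *$t$-local sampler* is a map $G:\{0,1\}^M\to\mathrm{val}(\mathbf X)$ in which each output variable can be computed by adaptively inspecting at most $t$ input bits. Its distribution is that of $G(\mathbf r)$ for uniform $\mathbf r$.

If $G$ has distribution $q$, then any element of $G^{-1}(\mathbf x)$ gives random access to $\mathbf x$. Storing it takes $M$ bits, which may far exceed $-\log q(\mathbf x)$. However, we are free to choose the element, and $G^{-1}(\mathbf x)$ has density exactly $q(\mathbf x)$. We show that almost all of this freedom can be converted into saved space while each bit of $\mathbf r$ remains easy to read.

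**Theorem 2 (informal).** *A $t$-local sampler yields a code with logarithmic overhead and $O(t)$ probes per variable, with an encoder that searches exhaustively. Conversely, a code with short reads yields a local sampler.*

Table 1 summarizes the results for PCs.

**Table 1.** Overhead and access cost. All PCs are smooth and decomposable.

| Code | Models | Overhead in bits | Probes per variable | Encoder |
|---|---|---|---|---|
| Liu et al. (2022), with ideal arithmetic coding | balanced structured PCs | $O(1)$ | up to the whole file | polynomial |
| Viola et al. (2020) | random walks on a fixed graph | $O(1)$ | $O(\log D)$ | polynomial |
| Thm. 1 | all PCs | $\log B+5$ | $O(\log D\log\lvert p\rvert)$ | exhaustive search |
| Thm. 3 | PCs with input probabilities at most $1-\gamma$ | $O(\log D\log\lvert p\rvert)$ | $O(\gamma^{-1}\log^3D\log^2\lvert p\rvert)$ expected | polynomial |

## 3 Random-Access Decompression with PCs

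We recall the definition of PCs (Sec. 3.1), construct a local sampler for them (Sec. 3.2), and turn local samplers into codes (Sec. 3.3).

### 3.1 Background: Probabilistic Circuits

**Definition 2 (Probabilistic circuit).** A PC is a rooted acyclic graph of units, each computing a function $p_u$. An input unit computes a categorical distribution on one variable. A sum unit computes a convex combination of its children, and a product unit computes their product. The size $|p|$ counts edges and the entries of the input distributions.

The *scope* $\phi(u)$ is the set of variables below $u$. We abbreviate $|\phi(u)|$ to $|u|$.

**Definition 3 (Smoothness and decomposability).** A PC is *smooth* if the children of each sum have equal scopes. It is *decomposable* if the children of each product have disjoint scopes.

We make all products binary and replace each input unit by a sum over *indicators*, which are leaves fixing the value of one variable. The resulting circuit has $N=O(|p|)$ units. For a product $a$, let $a^+$ be a child of largest scope and let $a^-$ be the other child.

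### 3.2 A Local Sampler for PCs

Ancestral sampling may make $\Omega(D)$ choices before reaching a given variable. We reveal the same choices in a different order.

The *spine* from $u$ is a random path. At a sum it follows a child drawn according to the weights, at a product $a$ it follows $a^+$, and at an indicator it stops. Let $g(u,v)$ be the probability that it visits $v$. To sample from $p_u$, we draw the spine and independently sample from $p_{a^-}$ for each product $a$ on it.

We use two kinds of *tasks*. Task $\langle u\rangle$ samples the variables $\phi(u)$ from $p_u$. Task $\langle u,v\rangle$ samples $\phi(u)\setminus\phi(v)$, conditioned on the spine from $u$ visiting $v$. The size $|\tau|$ of a task is its number of variables, and tasks of size zero are omitted. Each task makes one *decision* among at most $N$ *options*.

1. Task $\langle u\rangle$ chooses the final indicator $e$ with probability $g(u,e)$. It emits the value fixed by $e$ and runs $\langle u,e\rangle$.
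2. Task $\langle u,v\rangle$, of size $k$, chooses a product $a$ satisfying $|a|>|v|+k/2\ge|a^+|$ with probability $g(u,a)g(a^+,v)/g(u,v)$. It runs $\langle u,a\rangle$, $\langle a^+,v\rangle$ and $\langle a^-\rangle$ independently.

To obtain $x_i$, it suffices to follow the subtask containing $X_i$. Set
$$H=3(\lfloor\log D\rfloor+1),\qquad \kappa=\lceil\log(16DN)\rceil.$$
At most $H$ decisions are encountered, and each can be made from a *choice string* of $\kappa$ random bits.

**Lemma 1.** *Every smooth and decomposable PC $p$ has an $H\kappa$-local sampler whose distribution satisfies $q(\mathbf x)\ge\frac78p(\mathbf x)$ for all $\mathbf x$. The sampler has polynomially many input bits. After polynomial preprocessing, it computes any output variable in time $O(H\kappa)$.*

The proof is in Appx. A.1.

### 3.3 From Samplers to Codes

We generate the sampler's $M$ input bits from an $n$-bit seed $\mathbf s$. For $n\ge1$, put $w=4\lceil\log(4n)\rceil$. Divide the seed into consecutive *chunks* with lengths in $[w,2w)$, using a single chunk if $n<2w$.

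For each output position $j$, independently draw three chunks $C_{j1},C_{j2},C_{j3}$, each with probability proportional to its length. Also draw uniform masks $\mathbf m_{jl}\in\{0,1\}^{C_{jl}}$ and a uniform bit $\xi_j$. Define
$$R(\mathbf s)_j=\xi_j+\sum_{l=1}^{3}\mathbf m_{jl}\cdot\mathbf s_{C_{jl}}\pmod 2. \tag{1}$$
For $n=0$, set $R_j=\xi_j$. Although each output reads only three chunks, the image of $R$ hits any fixed set almost as often as $2^n$ independent points would.

**Lemma 2.** *For every set $S\subseteq\{0,1\}^M$ of density $\mu$,*
$$\Pr_R[\exists\,\mathbf s:R(\mathbf s)\in S]\ \ge\ \tfrac13\min\{1,2^n\mu\}.$$

The proof, in Appx. A.2, uses hypercontractivity and needs no structure on $S$.

A codeword will consist of a short index selecting one of several independent maps $R$, followed by a seed. We reserve length $B$ for storing a sample uncompressed.

**Lemma 3.** *There is a random map $E$ from strings of length less than $B$ to $\{0,1\}^M$, described by tables of size $\mathrm{poly}(B,M)$, with the following properties.*

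1. *Each bit of $E(c)$ is computed with $O(1)$ probes and word operations.*
2. *Let $S$ have density $2^{-L}$. Let $m(S)$ be the length of a shortest $c$ with $E(c)\in S$, or $B$ if there is none. Then*
$$\mathbb E\,m(S)\le L+2.8,\qquad \Pr[m(S)>L+\log B+4.6]\le e^{-2B}.$$
3. *If $S$ is specified by fixing some coordinates, a shortest such $c$ can be found, or shown not to exist, in polynomial time.*

We can now state the main results.

**Theorem 1.** *Let $p$ be a smooth and decomposable PC. One can draw, in polynomial time, tables for a code in which any variable of any sample is read in worst-case time $O(\log D\log|p|)$. With probability at least $1-2^{-B}$ over the tables,*
$$|c(\mathbf x)|\le-\log p(\mathbf x)+\log B+5\qquad\text{for all }\mathbf x.$$
*For each fixed $\mathbf x$, the expected overhead is at most $3$ bits. Encoding takes time $2^{|c(\mathbf x)|}\mathrm{poly}(|p|)$.*

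**Theorem 2.** *Let $p$ be any distribution on $\mathrm{val}(\mathbf X)$, and place no limit on encoding time.*

*(a) If a $t$-local sampler has distribution $q\ge2^{-r}p$, then $p$ has a code with $O(t+1)$ probes per variable and overhead at most $r+\log B+4.6$ on every sample.*

*(b) Suppose a code has overhead at most $r$ on every sample and its reader inspects at most $t$ bits. Then some $(t+\lceil\log(B+1)\rceil)$-local sampler has distribution $q\ge2^{-r}p/(2B)$.*

*Proof outline.* For (a), apply Lemma 3 to each set $G^{-1}(\mathbf x)$ and let the reader run the sampler on $E(c)$. For (b), run the reader on a random string of random length. Thm. 1 combines this construction with Lemma 1. Appx. A.3 gives the details. ∎

For binary variables, it follows that $O(\log D)$ overhead with polylogarithmic access is possible **if and only if** some polylogarithmically local sampler has distribution $q\ge p/\mathrm{poly}(D)$.

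For polynomial-size PCs, Thm. 1 uses $O(\log^2D)$ probes. A known lower bound shows that nearly $\log D$ probes are needed, even with much larger overhead.

**Proposition 1.** *Fix $\varepsilon>0$. There are polynomial-size structured-decomposable PCs, over alphabets of size $D+1$, for which every code with overhead at most $D^{1-\varepsilon}$ on all samples needs $\Omega(\log D/\log\log D)$ probes in the worst case.*

*Proof.* Pătraşcu and Viola (2010) show that storing $D$ bits so that prefix sums take $t$ probes to words of $w\ge\log D$ bits requires $D+D/w^{O(t)}$ bits. Let $X_i$ be the sum of the first $i$ of $D$ fair bits. This Markov chain has a polynomial-size structured-decomposable PC, and each sample has probability $2^{-D}$. Pad the codewords to a common length and store their original lengths. The result is a prefix-sum structure with $D+D^{1-\varepsilon}+O(\log D)$ bits and $O(1)$ additional probes. Apply the bound with $w=\Theta(\log D)$. ∎

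**Related work.** Local decoding at a fixed rate above the entropy has been studied for memoryless sources (Mazumdar et al., 2015), Markov sources (Tatwawadi et al., 2018) and, with a privacy requirement, stationary ergodic sources (Chandar et al., 2026). A fixed gap in rate allows overhead linear in $D$.

Lemma 1 is a probabilistic form of the depth reduction of Valiant et al. (1983) and Raz and Yehudayoff (2008). Thm. 2(b) is the observation of Viola (2012). Describing a sample by a short seed for its sampler is an established idea when locality is not required; see Lu et al. (2022).

The map (1) follows the retrieval structure of Dietzfelbinger and Walzer (2019), which handles sets $S$ defined by fixing coordinates. Sparse generator matrices also appear in lossy coding (Wainwright et al., 2010). Bogdanov and Guo (2013) and Meel and Akshay (2020) use related analytic tools for the dual problem of sparse hashing. Our contribution is the hitting bound for arbitrary sets and its use for exact local decoding.

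## 4 Scaling Up the Encoder

The search in Thm. 2 is unlikely to be avoidable for all samplers. An efficient encoder would distinguish the output of a local pseudorandom generator with superlogarithmic stretch from a uniform string, and such generators exist under standard assumptions (Applebaum et al., 2006). For PCs, we can use tractable inference.

**Theorem 3.** *Let $p$ be a smooth and decomposable PC in which every input distribution gives every value probability at most $1-\gamma$, where $\gamma>0$. There is a code with random tables whose preprocessing, encoder and reader run in polynomial time and never err. With probability at least $1-2^{-B}$ over the tables,*
$$|c(\mathbf x)|\le-\log p(\mathbf x)+O(\log D\log|p|)\qquad\text{for all }\mathbf x.$$
*For every fixed $\mathbf x$ and $i$, reading $x_i$ takes $O(\gamma^{-1}\log^3D\log^2|p|)$ probes in expectation over the tables.*

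The assumption concerns the original input units, before they are replaced by indicators. It places no restriction on the sum weights. For example, the theorem covers HMMs and hidden Chow–Liu trees with noisy emissions, any number of states and arbitrary transitions.

*Proof outline.* Give each task its own bit string, called a *tape*. By part 3 of Lemma 3, the encoder can pay for only the tape bits that it specifies, and no pointers are needed.

Small tasks are stored by arithmetic coding. Large tasks store their choice strings directly, so the reader can navigate through them. Many choice strings are consistent with the same sample, and we use this freedom to carry data.

Each large task randomly designates one subtask as its *sink*. Following sinks leads to a small task, part of whose arithmetic code is carried by the freedom in the other branches along the way. The assumption on input units ensures that the small task has enough information to use this freedom.

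Reading that small task requires decoding those other branches. However, a fixed variable lies at the end of the sink chain of a task of size $k$ with probability at most $\mathrm{polylog}(|p|)/(\gamma k)$. Each scale therefore contributes little to the expected cost. Appx. A.4 gives the algorithm and the full proof. ∎

**Related work.** Carrying data in latent choices is bits-back coding (Hinton and van Camp, 1993). Kingma et al. (2019) and Townsend and Murray (2021) interleave its steps to reduce the initial overhead of a sequential code. Passing bounded integers between subproblems to avoid rounding losses is the spillover idea of Pătraşcu (2008). For dictionaries, Yu (2020) obtains very small redundancy with expected query time, and Hu et al. (2025) use retrieval structures to store variable-length components without pointers.

## 5 PCs as Priors of Local Generators

Liu et al. also use PCs as priors for integer flows. Thm. 2 applies to such hybrids when the inverse flow has a small receptive field, and it does not require invertibility.

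**Corollary 1.** *Let $\mathbf Z$ follow a smooth and decomposable PC $p$ over $D$ categorical variables. Let $\mathbf X=f(\mathbf Z)$ have raw size $B$, with each output depending on at most $F$ coordinates of $\mathbf Z$. With unrestricted encoding time, every $\mathbf x$ can be stored in at most $-\log\Pr[\mathbf X=\mathbf x]+\log B+5$ bits and read with $O(F\log D\log|p|)$ probes per variable.*

*Proof.* Composing the sampler of Lemma 1 with $f$ gives an $FH\kappa$-local sampler. Its distribution is at least $7/8$ times that of $\mathbf X$. Apply Thm. 2(a). ∎

The length is governed by the exact marginal likelihood of $\mathbf x$, even when that likelihood is hard to compute. Thm. 2 also covers some models on graphs with no small separators, such as expanders.

**Corollary 2.** *Fix $\Delta\ge1$. Let $p$ be a positive binary Markov random field on a graph of maximum degree $\Delta$. Suppose that, for every variable, every value $x_i$ and any two assignments $\mathbf y,\mathbf y'$ to its neighbors,*
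$$p(x_i\mid\mathbf y)\ge\Big(1-\frac1{2\Delta}\Big)p(x_i\mid\mathbf y').$$
*With unrestricted encoding time, $p$ has a code with overhead $\log D+O(1)$ on every sample and $O(\log^2D)$ probes per variable.*

The proof is in Appx. A.5.

## 6 Conclusions

Up to logarithmic losses, random access at a model's likelihood is equivalent to local sampling when encoding time is unrestricted. Every smooth and decomposable PC meets this condition. When its input probabilities are bounded away from one, tractable inference also gives a polynomial-time encoder with few expected probes per read.

We have not obtained a single code that combines polynomial-time encoding with the worst-case guarantees of Thm. 1 for every PC. The gap between the upper and lower bounds on probes also remains open.

# Supplementary Material

## A Algorithm Details and Proofs

### A.1 Proof of Lemma 1

**Correctness of the decisions.** The rule for $\langle u\rangle$ conditions on the end of the spine. For $\langle u,v\rangle$, note that scope sizes stay constant at sums and decrease at products. A spine from $u$ to $v$ therefore crosses the threshold $|v|+k/2$ at exactly one product $a$. The probability of visiting $a$ and then $v$ is $g(u,a)g(a^+,v)$.

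Given this event, the Markov property makes the segments from $u$ to $a$ and from $a^+$ to $v$ independent, with the laws used by the corresponding subtasks. The sample from $a^-$ is independent of both. Thus both rules are exact. In each rule, the subtasks and any emitted variable partition the variables of the task.

**Depth.** The two pair subtasks of $\langle u,v\rangle$ have size at most $k/2$. Its remaining subtask is some $\langle u'\rangle$ with $|u'|\le k$. That task leads to $\langle u',e\rangle$, all of whose subtasks have size at most $|u'|/2$, because $|a^-|\le|a|/2$ for every product $a$. Hence

> along any path of tasks, three decisions reduce the size by at least half.

A path therefore has at most $H$ decisions.

By induction, running a task $\tau$ makes exactly $d(\tau)$ decisions in total, where $d(\tau)=2|\tau|-1$ for $\tau=\langle u\rangle$ and $d(\tau)=2|\tau|$ for $\tau=\langle u,v\rangle$. No task occurs twice in a run. Indeed, different branches have disjoint variables, and along a path the size strictly decreases before the same kind of task recurs.

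**Rounding.** Give each of the $O(N^2)$ tasks its own $\kappa$ input bits. Assign $\lceil(2^\kappa-N)\theta\rceil$ choice strings to an option of probability $\theta$. These numbers sum to at most $2^\kappa$. Give the remaining strings to any option of positive probability, and let the $n_o$ strings of option $o$ form an interval. Then
$$n_o2^{-\kappa}\ge\Big(1-\frac1{16D}\Big)\theta. \tag{2}$$
A run has fewer than $2D$ decisions, so rounding leaves it at least $7/8$ of its probability. Summing over the runs that produce $\mathbf x$ gives $q(\mathbf x)\ge\frac78p(\mathbf x)$.

**Efficiency.** Dynamic programming computes all values $g(u,v)$. We tabulate the option intervals and the scopes. A decision then takes $O(\kappa)$ time by binary search, and the subtask containing $X_i$ is found in constant time. ∎

### A.2 Proofs of Lemmas 2 and 3

We use the following consequence of the Bonami–Beckner inequality (O'Donnell, 2014, Ch. 9). Let $\mathbf r$ be uniform on the Boolean cube. Form $\mathbf r'$ by independently keeping each bit with probability $\eta$ and otherwise resampling it uniformly. Every set $S$ of density $\mu$ satisfies
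$$\Pr[\mathbf r\in S,\ \mathbf r'\in S]\le\mu^{2/(1+\eta)}. \tag{3}$$

**Proof of Lemma 2.** The cases $n=0$ and $\mu=0$ are immediate. By adding unused coordinates, assume $M\ge n$. If $\mu>2^{-n}$, replace $S$ by a subset of density $2^{-n}$. We may thus assume $0<\mu\le2^{-n}$.

Let $Z$ count the seeds mapped into $S$. Each $R(\mathbf s)$ is uniform, so $\mathbb EZ=2^n\mu$.

Fix two seeds. Let $\mathcal T$ be the set of chunks on which they differ, let $\alpha n$ be its total length, and put $\beta=1-\alpha$. At an output position, all three selected chunks avoid $\mathcal T$ with probability $\beta^3$, and the two output bits then agree. Otherwise their difference is uniform. These differences are independent across positions, and the offsets $\xi_j$ make them independent of the first output string. Thus (3) applies with $\eta=\beta^3$.

Put $\theta=(1-\beta^3)/(1+\beta^3)$. Both outputs lie in $S$ with probability at most $\mu^{1+\theta}\le\mu2^{-n\theta}$. For a given first seed and a given $\mathcal T$, there are at most $2^{\alpha n}$ second seeds. Therefore
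$$\mathbb EZ^2\le\mathbb EZ\sum_{\mathcal T}2^{-n(\theta-\alpha)}. \tag{4}$$

If there is one chunk, the sum equals $2$. Otherwise, use
$$\theta-\alpha=\frac{\alpha(\beta+\beta^2-\beta^3)}{1+\beta^3}\ge\frac{\alpha\beta}{2}\ge\frac{\min\{\alpha,\beta\}}4.$$
The sum in (4) is then at most
$$\sum_{\mathcal T}\big(2^{-\alpha n/4}+2^{-\beta n/4}\big)
=2\prod_{\text{chunks }C}\big(1+2^{-|C|/4}\big)
\le2\exp(n2^{-w/4})\le2e^{1/4}<3.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge2^n\mu/3$. ∎

**Proof of Lemma 3.** Let $b_0=\lceil\log(6B)\rceil$. For each length $m<B$, set $b=\min\{m,b_0\}$ and draw $2^b$ independent maps (1) with seed length $m-b$. To evaluate $E(c)$, use the first $b$ bits to select a map and the remaining bits as its seed. The index and each chunk have $O(\log B)$ bits, and parities can be tabulated. This proves part 1.

Take $m=\lceil L\rceil+j$ with $0\le j\le b_0$. If $m\ge B$, then $m(S)\le m$ always. Otherwise $b\ge j$, and Lemma 2 gives
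$$\Pr[m(S)>m]\le\exp\!\big(-\tfrac13\min\{2^b,2^{m-L}\}\big)\le e^{-2^j/3}.$$
At $j=b_0$ this is at most $e^{-2B}$, and $\lceil L\rceil+b_0<L+\log B+4.6$. Summing the tail probabilities gives
$$\mathbb E\,m(S)\le L+1+\sum_{j\ge0}e^{-2^j/3}+Be^{-2B}<L+2.8,$$
since the series is less than $1.57$ and $Be^{-2B}<0.14$. This proves part 2.

For part 3, each of the $O(B^2)$ maps gives a linear system over $\mathbb F_2$. Solve these systems in order of codeword length. ∎

### A.3 Proofs of Theorems 1 and 2

**Theorem 2(a).** Encode $\mathbf x$ by a shortest $c$ with $G(E(c))=\mathbf x$. If there is none, store $\mathbf x$ in $B$ raw bits. The reader distinguishes the two cases by length. In the first case it simulates the sampler, spending $O(1)$ probes per input bit. In the second it reads the variable directly.

The set $G^{-1}(\mathbf x)$ has density $q(\mathbf x)$. By Lemma 3 and a union bound over at most $2^B$ samples, all lengths are at most $-\log q(\mathbf x)+\log B+4.6$, except with probability $2^Be^{-2B}\le2^{-B}$. Fix tables for which this holds. ∎

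**Theorem 2(b).** Use $\lceil\log(B+1)\rceil$ random bits to choose a length in $\{0,\dots,B\}$, giving each length probability at least $1/(2B)$. Run the reader on a uniform string of that length. Return a default value if it fails or tries to inspect more than $t$ bits. The string equals $c(\mathbf x)$ with probability at least $2^{-|c(\mathbf x)|}/(2B)\ge2^{-r}p(\mathbf x)/(2B)$, and the output is then $\mathbf x$. ∎

**Theorem 1.** Apply the construction for Thm. 2(a) to the sampler of Lemma 1. Since $\log(8/7)<0.2$, Lemma 3 gives both length bounds. Each sampler bit costs constant time, so a read takes time $O(H\kappa)$. The encoder tries strings in order of length and decodes each one. ∎

### A.4 Proof of Theorem 3

We first define how much data a task can carry. We then give the encoder and reader, and finally bound the expected number of probes.

**Task probabilities.** Consider only tasks reachable from the root task. Fix $\mathbf x$, and let $q_\tau$ be the probability that the rounded task $\tau$ produces the restriction of $\mathbf x$ to its variables. Let $\chi_o=0$ if option $o$ emits a value that disagrees with $\mathbf x$, and let $\chi_o=1$ otherwise. Then
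$$q_\tau=\sum_o\chi_o\,n_o2^{-\kappa}\prod_{\tau'\in o}q_{\tau'}, \tag{5}$$
where the product is over the subtasks of $o$. The same recursion computes marginals. All these values are multiples of $2^{-2\kappa|\tau|}$ and can be computed exactly in polynomial time.

In a task $\langle u\rangle$, the unit $u$ is the root or a child of a product, so its spine passes through an original input unit just before it ends. The emitted value therefore disagrees with $\mathbf x$ with probability at least $\gamma$. By (2), this probability is at least $\gamma/2$ after rounding. Induction in (5) gives
$$q_\tau\le(1-\gamma/2)^{|\tau|}\le2^{-\gamma|\tau|/2}. \tag{6}$$

**Capacities.** Set
$$\lambda=1-\frac1{8D},\qquad h=\big\lceil\log\big(16D(2N)^H\big)\big\rceil,\qquad \ell=\Big\lceil\frac{2H(\kappa+2h+2)}{\gamma}\Big\rceil.$$
Call a task *small* if its size is at most $3\ell$, and *large* otherwise. To allow for rounding, define
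$$\omega_\tau=\lambda^{2d(\tau)}q_\tau,\qquad
\omega_{\tau,o}=\lambda^2\chi_o\,n_o2^{-\kappa}\prod_{\tau'\in o}\omega_{\tau'}.$$
We have $\sum_o\omega_{\tau,o}=\omega_\tau$ and $q_\tau/2\le\omega_\tau\le q_\tau$.

Let $\sigma_\tau=(2N)^j$, where $j\in\{1,\dots,H\}$ is the largest number of decisions on a path starting at $\tau$. For $V>0$, define the *capacity* of a task and the *share* of an option by
$$K_\tau(V)=\max\{0,\lfloor V\omega_\tau-\sigma_\tau\rfloor\},\qquad
A_{\tau,o}(V)=\max\Big\{0,\Big\lfloor V\omega_{\tau,o}-\frac{\sigma_\tau}{2N}\Big\rfloor\Big\}.$$
The shares sum to at least $V\omega_\tau-\sigma_\tau/2-N$, and $N\le\sigma_\tau/2$. Hence
$$\sum_oA_{\tau,o}(V)\ge K_\tau(V). \tag{7}$$

For $\omega_\tau>0$, define
$$T_\tau=h+\lceil-\log\omega_\tau\rceil,\qquad K_\tau^*=K_\tau(2^{T_\tau}).$$
Since $2^h\le2^{T_\tau}\omega_\tau<2^{h+1}$ and $\sigma_\tau+1\le2^h/(8D)$,
$$\lambda2^{T_\tau}\omega_\tau\le K_\tau^*<2^{h+1},\qquad T_\tau\le h+2\kappa|\tau|+1. \tag{8}$$
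These quantities depend on $\mathbf x$ only through the variables of $\tau$.

**Sinks.** Every option of a large task has a subtask of size at least $\ell$. Among these eligible subtasks, choose a sink with probability proportional to size. Make this choice independently for every task and option, and include it in the tables. The other subtasks, of which there are at most two, are *side tasks*. In a run, we call the root and the side tasks *fresh*.

**The encoder.** Give each task a tape of $h+2\kappa D+1$ bits. Alg. 1 represents the task's variables, together with a payload $\rho$, by $T$ tape bits and a returned integer in $[J]$.

> **Algorithm 1.** $\mathrm{Write}(\tau,J,T,\rho)$, where $V=J2^T$ and $\rho\in[K_\tau(V)]$.
>
> **If $\tau$ is small:**
>
> 1. Let $I\subseteq[0,1)$ be the lexicographic arithmetic-coding interval of its variables under the rounded task distribution. Its length is $q_\tau$.
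> 2. Among the cells $[y/V,(y+1)/V)$ contained in $I$, with $y$ an integer, take the one of rank $\rho$, counting from zero.
> 3. Write $y\bmod2^T$ on the first $T$ bits of the tape, most significant bit first. Return $\lfloor y/2^T\rfloor$.
>
> **If $\tau$ is large:**
>
> 4. Starting at zero, give the options consecutive integer ranges of lengths $A_{\tau,o}(V)$. Let $o$ be the option whose range contains $\rho$, and let $\rho'$ be the offset in that range.
> 5. Let $\tau'$ be its sink. With $\nu$ ranging over its side tasks, put $J'=Jn_o\prod_\nu K_\nu^*$ and $T'=T-\kappa-\sum_\nu T_\nu$.
> 6. Compute $z'=\mathrm{Write}(\tau',J',T',\rho')$. Split $z'$ in mixed radix into $z\in[J]$, $\rho_0\in[n_o]$ and $\rho_\nu\in[K_\nu^*]$.
> 7. Write the choice string of rank $\rho_0$ for option $o$ on the tape of $\tau$.
> 8. Run $\mathrm{Write}(\nu,1,T_\nu,\rho_\nu)$ for each side task. Return $z$.

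The encoder calls $\mathrm{Write}(\mathrm{root},1,T_{\mathrm{root}},0)$.

**Validity of the calls.** Line 2 has at least $Vq_\tau-2$ cells to choose from, which suffices because $\sigma_\tau\ge2$. Line 4 succeeds by (7). The chosen option has a positive share, so it agrees with $\mathbf x$ and all its subtasks have positive probability.

Put $V'=J'2^{T'}$. By (8),
$$V'\omega_{\tau'}
=Vn_o2^{-\kappa}\,\omega_{\tau'}\prod_\nu K_\nu^*2^{-T_\nu}
\ge V\omega_{\tau,o}.$$
Also $\sigma_{\tau'}\le\sigma_\tau/(2N)$. Therefore $K_{\tau'}(V')\ge A_{\tau,o}(V)>\rho'$, as line 6 requires.

It remains to check that $T'$ is nonnegative. Every chain of sinks starts with $J=1$, so $J'\le2^{H(\kappa+2h+2)}$. A sink has size at least $\ell$, and (6) gives $J'\omega_{\tau'}\le1$. Its capacity is positive, so $J'2^{T'}\omega_{\tau'}>1$. Thus $T'>0$.

**Code length.** By induction, a call writes exactly $T$ bits. No tape is written twice, because no task occurs twice. The encoder therefore fixes
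$$T_{\mathrm{root}}\le-\log p(\mathbf x)+h+3$$
coordinates in the concatenation of all tapes.

Apply Lemma 3 to the set of strings having these coordinates, with tables independent of the sink choices. Use raw storage if there is no solution. Part 3 makes this step polynomial-time. Conditioned on the sink choices, part 2 and a union bound over samples give overhead at most $h+\log B+8$ for all $\mathbf x$, except with probability $2^{-B}$. This overhead is $O(\log D\log|p|)$. Each tape bit can be read with $O(1)$ probes.

**Decoding a fresh task.** We show by induction on the run that the variables and payload of a fresh task $\tau$ can be recovered from the $T_\tau$ bits written by its call.

Start with $J=1$ and $z=0$, and follow its sinks. At each large task, the choice string reveals $o$, $\rho_0$ and any emitted value. Decode the side tasks recursively. Their variables determine $K_\nu^*$, and their payloads are the $\rho_\nu$. We can therefore compute $J'$ and reassemble $z'$. This step does not require knowing $T$.

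At the final small task, $J$ and $z$ are known. Read its tape one bit at a time. After $j$ bits with integer value $y_j$, form the interval
$$\Big[\frac{z2^j+y_j}{J2^j},\ \frac{z2^j+y_j+1}{J2^j}\Big).$$
Stop when it lies inside a single arithmetic-coding interval. Marginals let us find the interval containing its left endpoint and test this condition in polynomial time. For $j\le T$, the displayed interval contains the encoder's cell, and at $j=T$ it equals that cell. We therefore stop after at most $T$ bits, with the correct assignment.

All variables of $\tau$ are now known. Compute $T_\tau$ and then each value of $T$ down the sink chain. Read the remaining written bits of the small task and compute the rank of its cell. Finally, move up the chain, adding at each task the shares that precede the chosen option. This reverses line 4 and recovers the payload, completing the induction.

**Reading one variable.** Follow the choice strings toward $X_i$, using $O(H\kappa)$ probes. If a large task emits $x_i$, return it. Otherwise the path ends at a small task. Let $\tau_*$ be the last fresh task on this path, and decode it. By (8), this takes $O(h+\kappa|\tau_*|)$ probes. Set $|\tau_*|=0$ if no decoding is needed.

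To bound $\mathbb E|\tau_*|$, condition on the encoder's history when it enters a large task of size $k_0$ containing $X_i$. Capacities and shares do not depend on sink choices. The encoder looks at a task's sink only after choosing its option, and it visits no task twice. Each sink therefore has its prescribed distribution conditional on the history.

Consider any possible path toward $X_i$, with sizes $k_0,\dots,k_s$, that ends at its first small task. At step $j$, the eligible subtasks have total size at least $k_j-2\ell$. The next task on the path is thus the sink with probability at most $k_{j+1}/(k_j-2\ell)$. The product of these bounds is
$$\frac{k_s}{k_0}\prod_{j<s}\Big(1-\frac{2\ell}{k_j}\Big)^{-1}. \tag{9}$$

Here $k_s\le3\ell<k_{s-1}$, and sizes at least double with every three steps upward. Hence $\sum_{j<s}2\ell/k_j\le4$. Since $-\ln(1-y)\le2y$ for $0\le y\le2/3$, expression (9) is at most $3e^8\ell/k_0$.

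For each option, at most one subtask contains $X_i$. Backward induction therefore bounds the probability that the sink chain ends at the small task containing $X_i$ by the maximum of (9) over possible paths. This holds however the options depend on the history.

Each of the at most $H$ positions on the reader's path consequently contributes $O(\ell)$ to $\mathbb E|\tau_*|$. The expected number of probes is
$$O(H\kappa+h+\kappa H\ell)=O(\gamma^{-1}\log^3D\log^2|p|).\qquad∎$$

### A.5 Proof of Corollary 2

We use coupling from the past (Propp and Wilson, 1996), explored locally as in Feng et al. (2023). We need its success probability conditioned on each output.

Let $t=\lceil6\Delta\ln(2D)\rceil$. Start from a sample of $p$ and run $t+1$ sweeps of Gibbs sampling in a fixed order. Each update draws a uniform $U\in[0,1)$ and sets its variable to $1$ exactly when $U<p(1\mid\text{neighbors})$. The final state has distribution $p$.

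Call an update *oblivious* if its value of $U$ gives the same result for every neighbor assignment. Conditioned on the whole trajectory of states, the values $U$ are independent and uniform on the intervals consistent with their results. By assumption, each update is then oblivious with probability at least $1-1/(2\Delta)$.

To compute a final variable, inspect its last update. Whenever an inspected update is not oblivious, also inspect the preceding updates of its neighbors, skipping those already inspected. Each such step goes back less than one sweep, so an exploration of at most $t$ updates never needs the initial state.

If the exploration is unfinished after $t$ updates, at least $t/\Delta$ of them were not oblivious. A Chernoff bound gives this event conditional probability at most $e^{-t/(6\Delta)}\le1/(2D)$. Thus, conditioned on any final state, all $D$ explorations finish with probability at least $1/2$.

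Stop each exploration after $t$ updates, returning zero if it is unfinished. This procedure depends only on the values $U$ and outputs each $\mathbf x$ with probability at least $p(\mathbf x)/2$.

Each $U$ matters only through a choice among at most $2^\Delta+1$ intervals. Round these $D(t+1)$ choices as in Appx. A.1, using $O(\log D)$ bits each and losing only a constant factor in every output probability. The result is an $O(\log^2D)$-local sampler whose distribution is at least a constant times $p$. Thm. 2(a) completes the proof. ∎
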